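\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\mm}{\mathbf m}
\newcommand{\Vp}{V^{\mathrm{proj}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\id}{id}

\title{Spurious Solutions of the Restricted Stationarity Condition\\
in Shape Optimization on Shape-Regular Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
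Etling, Herzog, Loayza and Wachsmuth proposed to accept a finite element mesh as the solution of a shape optimization problem when the discrete objective is stationary along the elastic deformations generated by normal boundary forces.
For their Poisson model problem in two and three dimensions, we show that this condition does not constrain the shape, even under a uniform bound on the cell aspect ratios.
If the right hand side is of class $C^2$ and vanishes on no open set, then every sufficiently fine shape-regular mesh can be refined into an exact solution without touching its boundary.
The refined meshes are strongly graded but uniformly shape regular.
For a negative right hand side they can be made strict local minimizers among the restricted deformations.
We also determine how much grading is needed.
For smooth data and quasi-uniform meshes of width $h$ on a smooth convex domain in $\R^d$, refined by inserting nodes inside the cells, the critical exponent of the smallest cell volume is $d+6$.
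\end{abstract}

\section{Introduction}

Many design problems ask for a domain which minimizes a functional of the solution of a partial differential equation.
A widespread numerical approach represents the domain by a finite element mesh and moves its nodes along a gradient of the discrete objective, often computed in an elasticity inner product \cite{SSW}.
The iteration ends when a discrete stationarity condition holds up to a tolerance.
One then relies on this condition, together with the quality of the final mesh, as evidence that the shape is nearly stationary for the continuous problem.

Stationarity with respect to all node positions is a problematic condition, because an optimizer can lower the objective by exploiting the discretization error.
The discrete problem may have no solution, see \cite{HL}.
Etling, Herzog, Loayza and Wachsmuth \cite{EHLW} therefore admit only those deformations which are the elastic response to a normal force on the boundary, in analogy with the Hadamard structure theorem.
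Their discrete problem is to find a mesh on which the resulting \emph{restricted gradient} vanishes.
They solve it numerically to high accuracy by gradient and Newton methods, and they monitor mesh quality by the ratio of inradius to circumradius.
They do not prove a relation between its solutions and the stationary shapes of the continuous problem.

For other discretizations such relations are known under assumptions on the meshes.
Convergence of discrete minimizers \cite{BW} and of discrete stationary shapes \cite{DHH} has been shown for uniformly bi-Lipschitz deformations of reference meshes.
The error of the discrete shape derivative in a fixed smooth direction is estimated in \cite{HPS}.
A method which enforces lower bounds on the angles during the optimization is given in \cite{BL}.
The classical negative results concern the state equation on meshes whose angles degenerate \cite{BA,Osw,Kuc}.
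It is thus natural to expect that restricted stationarity, on fine meshes of uniformly bounded aspect ratio, implies approximate stationarity of the shape.

\subsection*{Our Contribution}

We show that this expectation fails for every polygonal or polyhedral shape.
We work with the model problem and the inner product of \cite{EHLW} in dimension $d\in\{2,3\}$, with any admissible Lam\'e and damping parameters.

Suppose that the right hand side $f$ is $C^2$ and vanishes on no open set, as in the examples of \cite{EHLW}.
Then every sufficiently fine shape-regular mesh has a refinement on which the restricted gradient is \emph{exactly zero} (Theorem~\ref{thm:main}).
The refinement only inserts nodes inside cells, and it does not increase the energy error of the state or the adjoint state.
Its shape regularity constant depends only on that of the given mesh and on the parameters of the inner product.
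If $f<0$ on the closure of the domain, the refined mesh can in addition be made a strict local minimizer among the restricted deformations.

These meshes contain very small cells, and we find the critical exponent (Theorem~\ref{thm:sharp}).
Consider refinements of the above kind of quasi-uniform meshes of width $h$ on a smooth convex domain, with $f$ smooth.
If the smallest cell volume is much larger than $h^{d+6}$, the restricted gradient is consistent with the Hadamard formula.
If $f$ has no zero on the closure of the domain, then for every $\beta>6$ there are spurious solutions with all cell volumes at least $h^{d+\beta}$.

The construction rests on a spiral mesh which transmits a displacement from one scale to the next with little loss of energy.
A small motion of the boundary then distorts its innermost cells rapidly, and the resulting change of the objective can be tuned to cancel the true shape derivative.
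Two ingredients are known.
A thin cell acts as a linear constraint on its nodal values, which is the mechanism in \cite{BA,Osw,Kuc}; see also \cite{QKLMR}.
Triangulations whose nodes are the powers of a complex number appear in the study of phyllotaxis \cite{SHY}.
In our meshes the aspect ratio of the thin cells stays fixed, and the effect grows with the number of scales.

Section~\ref{sec:prelim} recalls the discrete problem, and Section~\ref{sec:sub} describes how it changes when cells are subdivided.
The spiral meshes are analyzed in Section~\ref{sec:spiral}.
Spurious solutions are constructed in Section~\ref{sec:spurious}, the critical grading is determined in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $d\in\{2,3\}$ and $f\in C^2(\R^d)$.
The model problem is to minimize $\int_\Omega u$ with respect to $\Omega$, where $-\Delta u=f$ in $\Omega$ and $u=0$ on $\partial\Omega$.
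The hold-all domain plays no role below.

A \emph{mesh} $\TT$ is a conforming simplicial triangulation of a bounded Lipschitz polytope $\Omega_\TT$.
It is \emph{$\gamma$-regular} if the inradius of each cell is at least $\gamma$ times its diameter.
A bound of this form is equivalent to a lower bound on the radius ratio.
Let $S(\TT)$ be the space of continuous piecewise affine functions, and $S_0(\TT)$ its subspace with zero boundary values.
With $a(u,v)=\int\nabla u\cdot\nabla v$, the discrete state and adjoint state $u,p\in S_0(\TT)$ are defined by
\[
 a(u,v)=\int fv,\qquad a(p,v)=-\int v\qquad\text{for all }v\in S_0(\TT).
\]
The discrete objective is $J(\TT)=\int u$.
For $V\in S(\TT)^d$, we write $J'(\TT;V)$ and $J''(\TT;V)$ for the first two derivatives of $\alpha\mapsto J((\id+\alpha V)\TT)$ at zero.
By \cite[Theorem~4.1]{EHLW}, we have $J'(\TT;V)=\sum_{K\in\TT}j_K(u,p,V)$, where
\begin{align*}
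 j_K(u,p,V)&=\tau_K(u,p,V)+\int_K\bigl(u\dv V-p\dv(fV)\bigr),\\
 \tau_K(u,p,V)&=\int_K\nabla u\cdot\bigl[(\dv V)I-DV-DV^\top\bigr]\nabla p .
\end{align*}

Fix parameters with $\mu>0$, $d\lambda+2\mu>0$ and $\delta>0$, as required in \cite{EHLW}.
Writing $D^sV$ for the symmetric part of $DV$, set
\[
 E_0(V,W)=\int 2\mu\,D^sV:D^sW+\lambda\dv V\dv W,\qquad
 E(V,W)=E_0(V,W)+\delta\int V\cdot W .
\]
For $V$ with zero boundary values, $E_0(V,V)=\int\mu|DV|^2+(\lambda+\mu)(\dv V)^2\ge\mu\|DV\|_{L^2}^2$.

The space $\RR(\TT)$ of \emph{restricted deformations} consists of those $V\in S(\TT)^d$ for which there is a continuous piecewise affine scalar function $F$ on $\partial\Omega_\TT$ with
\[
 E(V,W)=\int_{\partial\Omega_\TT}F\,W\cdot\nu\qquad\text{for all }W\in S(\TT)^d .
\]
The (negative) restricted gradient $\Vp(\TT)\in\RR(\TT)$ is defined by $E(\Vp(\TT),W)=-J'(\TT;W)$ for all $W\in\RR(\TT)$.
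The discrete problem of \cite[Section~5.2]{EHLW} is
\begin{equation}\label{eq:stat}
 \text{find a mesh $\TT$ with }\Vp(\TT)=0 .
\end{equation}
We also use the deformations generated by arbitrary boundary forces,
\[
 \HH(\TT)=\{V\in S(\TT)^d: E(V,W)=0\text{ for all }W\in S_0(\TT)^d\}\supset\RR(\TT).
\]
All constants may depend on $d,\mu,\lambda,\delta$.

\section{Investigation of Interior Subdivisions}\label{sec:sub}

A refinement $\TT'$ of $\TT$ is an \emph{interior subdivision} if every new node lies in the interior of a cell of $\TT$.
Then
\[
 S(\TT')=S(\TT)\oplus\bigoplus_{K\in\TT}B_K,\qquad B_K=S_0(\TT'|_K).
\]
Gradients of functions in $B_K$ have mean zero.
Hence functions which are affine on $K$ are orthogonal to $B_K$ with respect to $a$, and likewise for vector fields and $E_0$.

It follows that the state and adjoint state on $\TT'$ are $u+\sum_Ku_K$ and $p+\sum_Kp_K$.
Here $u,p$ belong to $\TT$, and $u_K,p_K\in B_K$ are the Galerkin solutions with loads $f$ and $-1$.
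In particular,
\begin{equation}\label{eq:split}
 J(\TT')=J(\TT)+\sum_K\int_Ku_K .
\end{equation}
Let $V\in\HH(\TT')$, let $V_0\in S(\TT)^d$ be its nodal interpolant, and put $A=V_0|_K$.
Then $V|_K=A+V_K$, where $V_K\in B_K^d$ is determined by $A$ through
\begin{equation}\label{eq:VK}
 E_0(V_K,W)=-\delta\int_K(A+V_K)\cdot W\qquad\text{for all }W\in B_K^d .
\end{equation}
Write $h=\operatorname{diam}K$ and $\|A\|=\max_K|A|$.
Testing each equation with its solution and using Poincar\'e's inequality gives, for every subdivision,
\begin{equation}\label{eq:energy}
 \|\nabla u_K\|_{L^2}\le Ch^{1+d/2}\|f\|_{L^\infty(K)},\quad
 \|\nabla p_K\|_{L^2}\le Ch^{1+d/2},\quad
 \|DV_K\|_{L^2}\le Ch^{1+d/2}\|A\| .
\end{equation}
By Sobolev's inequality,
\begin{equation}\label{eq:L6}
 \|V_K\|_{L^6}\le Ch^{2+d/6}\|A\| .
\end{equation}

For affine functions $u,p$ and an affine vector field $Z$ on $K$, we define a linear functional on affine vector fields by
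\begin{equation}\label{eq:FK}
 F_K(A)=j_K(u+u_K,p+p_K,A+V_K)-j_K(u,p,A)-\delta\int_KZ\cdot V_K .
\end{equation}
For $Z=0$ this is the change in the shape derivative caused by subdividing $K$.
The field $Z$ is needed only in Section~\ref{sec:sharp}.

\begin{lemma}\label{lem:rem}
Let $K$ be $\gamma$-regular with $h\le1$. Then
\[
 |F_K(A)-\tau_K(u_K,p_K,V_K)|\le C_1h^{d+1}\|A\| .
\]
The constant $C_1$ depends on $\gamma$ and on bounds for $f,u,p,Z$ in $W^{1,\infty}(K)$, but not on the subdivision.
\end{lemma}

\begin{proof}
Expand the trilinear form $\tau_K$ in \eqref{eq:FK}.
Terms containing exactly one of $u_K,p_K,V_K$ vanish.
Terms containing exactly two are $O(h^{d+1}\|A\|)$, by \eqref{eq:energy} and $|DA|\le C\|A\|/h$.
The integrals outside $\tau_K$ obey the same bound, since the $L^2$ norms of $u_K,p_K,V_K$ gain a factor $h$ over \eqref{eq:energy}.
\end{proof}

The remaining term is cubic in the gradients, so \eqref{eq:energy} does not control it.
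We show next that shape regularity does not control it either.

\section{Spiral Meshes}\label{sec:spiral}

For a mesh $\GG$ and loads $f$ (scalar) and $b$ (vector valued), let $u_f\in S_0(\GG)$ and $V_b\in S_0(\GG)^d$ denote the Galerkin solutions for the forms $a$ and $E_0$, respectively.

\begin{proposition}\label{prop:spiral}
Let $\eta\in(0,1)$.
There are a simplex $\Delta$ with $0$ in its interior, constants $\Lambda>1$ and $\gamma_0,c,C>0$, and $\gamma_0$-regular interior subdivisions $\GG_N$ of $\Delta$, $N\ge1$, with $N+1$ interior nodes and cell volumes at least $c\Lambda^{-2N}$, such that the following holds.
For each $N$ there are $U\in S_0(\GG_N)$ and linear maps
\[
 \Psi:\R^d\to S_0(\GG_N)^d,\qquad m:L^6(\Delta)\to\R,\qquad \mm:L^6(\Delta)^d\to\R^d,
\]
all of norm at most $C$ (with the $H^1$ norm on $S_0$), which have these properties.
\begin{enumerate}
\item[(i)] We have $m(1)=1$ and $\mm(e)=e$ for constant $e\in\R^d$, and
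\[
 \|u_f-m(f)U\|_{W^{1,\infty}}\le C\|f\|_{L^6},\qquad
 \|V_b-\Psi\mm(b)\|_{W^{1,\infty}}\le C\|b\|_{L^6}.
\]
\item[(ii)] The vector $G_N$ defined by $G_N\cdot e=\tau_\Delta(U,U,\Psi e)$ satisfies $|G_N|\ge c\Lambda^{\eta N}$.
\item[(iii)] There are sequences $\vartheta_N,\vartheta_N'\to\infty$ with the following property.
If $m(f)\le-\frac12$ and $N$ exceeds a number depending on a bound for $\|f\|_{C^2(\Delta)}$, then the objective with load $f$ satisfies
\[
 J''(\GG_N;\Psi e+W)\ge|m(f)|\,\vartheta_N\bigl(\vartheta'_N|e|^2-\|W\|_{W^{1,\infty}}^2\bigr)
\]
for all $e\in\R^d$ and $W\in S(\GG_N)^d$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section.
It uses three parameters $\rho$, $\xi$ and $\varepsilon$, which are fixed in this order and independently of $N$.

\subsection{Geometry}

We choose weights $w_0,\dots,w_d>0$ with sum one and
\[
 (w_0,w_1,w_2)=w_2\,(\rho^2+\varepsilon,\ \rho,\ 1).
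\]
With $c_i=w_0+\dots+w_i$, we have
\[
 z^{d+1}-\sum_{i=0}^dw_iz^i=(z-1)(z^d+c_{d-1}z^{d-1}+\dots+c_0).
\]
We need the roots of the second factor to be distinct and of a common modulus $\theta<1$.
Strict inequalities are checked at $\varepsilon=0$, and they persist for small $\varepsilon>0$.
Put $\Sigma=1+\rho+\rho^2$.

For $d=2$ take $\rho\in(0,1)$; the weights are determined by their sum.
The inequality $c_1^2<4c_0$ reduces to $(1+\rho)^2<4\Sigma$.
So the roots $\zeta,\bar\zeta$ are nonreal, and $\theta^2=\rho^2/\Sigma<1/3$.

For $d=3$ take $\rho\in[1,6/5]$ and set
\[
 \theta=\frac{\rho^2+\varepsilon+\rho}{\Sigma+\varepsilon},\qquad w_2=\frac{\theta^3}{\rho^2+\varepsilon}.
\]
At $\varepsilon=0$ this gives $w_2=\rho(1+\rho)^3/\Sigma^3$ and $w_3=(1+\rho-\rho^3)/\Sigma^2$.
Since $0<1+\rho-\rho^3\le1$, we obtain $0<\rho w_3<w_2$.
Moreover $c_0=\theta^3$ and $c_1=\theta c_2$, so the cubic equals
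\[
 (z+\theta)\bigl(z^2+(c_2-\theta)z+\theta^2\bigr).
\]
As $0<c_2<1$ and $0.66<\theta<0.73$, the quadratic factor has nonreal roots $\zeta,\bar\zeta$ of modulus $\theta$.

In both dimensions put
\[
 \Lambda=\theta^{-d/2}>\tfrac32,\qquad\kappa=\rho\,\theta^{d/2-1}.
\]
For $d=2$ we have $\kappa=\rho$.
For $d=3$ and $\varepsilon=0$, the value of $\kappa^2$ is $2/3$ at $\rho=1$ and exceeds $1$ at $\rho=6/5$.
We can therefore fix $\rho$ such that
\begin{equation}\label{eq:kappa}
 (2/3)^{1-\eta}<\kappa^3<1,\qquad\text{and hence}\qquad\kappa^3\Lambda>\Lambda^\eta>1 .
\end{equation}

Define $x_j=\zeta^j\in\mathbb C=\R^2$ if $d=2$, and $x_j=(\zeta^j,(-\theta)^j)\in\R^3$ if $d=3$. Then
\[
 x_{j+d+1}=\sum_{i=0}^dw_ix_{j+i}.
\]
The simplices $\Delta_j=\conv(x_j,\dots,x_{j+d})$ are nondegenerate by the Vandermonde determinant.
They are nested and similar to $\Delta=\Delta_0$, with volume $\Lambda^{-2j}|\Delta|$.
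They shrink to the origin, which is interior to $\Delta$.

Insert $x_{j+d+1}$ into $\Delta_j$ for $j=0,\dots,N$ in turn.
This splits $\Delta_j$ into simplices $\Delta_j^0,\dots,\Delta_j^d$, where $\Delta_j^i$ omits $x_{j+i}$.
Thus $\Delta_j^0=\Delta_{j+1}$.
We modify the last insertion: for a small $\xi\in(0,w_d)$ and $k=(1-\xi)/(1-w_d)$, we move $x_{N+d+1}$ to the point of $\Delta_N$ with barycentric coordinates $(kw_0,\dots,kw_{d-1},\xi)$.

For $0\le j<N$, let $k_j=1$ if $j<N-1$, and $k_{N-1}=k$.
Combining two consecutive barycentric relations gives
\begin{equation}\label{eq:dep}
 x_{j+d+2}+k_j\rho w_0x_j
 =(1-k_j+k_jw_d+k_j\rho)\,x_{j+d+1}+k_j\sum_{i=1}^d(w_{i-1}-\rho w_i)\,x_{j+i}.
\end{equation}
The coefficients on both sides have the same sum.
The coefficient of $x_{j+2}$ is zero, and that of $x_{j+1}$ is $k_jw_2\varepsilon$.
All others are positive and bounded away from zero.

Hence the segment $[x_j,x_{j+d+2}]$ crosses the common facet of $\Delta_j^2$ and $\Delta_{j+1}^1$ in a relative interior point $z_j$.
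We retriangulate the convex bipyramid $D_j=\Delta_j^2\cup\Delta_{j+1}^1$ by the $d$ simplices around this segment.
Such a flip does not change $\partial D_j$, and the $D_j$ have disjoint interiors.
The mesh obtained from all $N$ flips is $\GG_N$.
For fixed $\rho,\xi,\varepsilon$, its cells belong to finitely many similarity classes independent of $N$, and their volumes are at least $c\Lambda^{-2N}$.

\subsection{Representation of Finite Element Functions}

Let $\varphi_j$ be supported in $\Delta_j$, affine on each $\Delta_j^i$, zero on $\partial\Delta_j$, and equal to $\theta^{j(1-d/2)}$ at $x_{j+d+1}$.
For $j=N$ we multiply this value by $k$.
Let $v\in S_0(\GG_N)$.
Its nodal interpolant on the mesh before the flips is $\sum_jt_j\varphi_j$ with unique coefficients $t_j$.

The difference between $v$ and this interpolant is supported in the $D_j$.
It vanishes on $\partial D_j$ and is affine on the cones from $z_j$ over the facets of $D_j$.
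To find its value at $z_j$, replace the points in \eqref{eq:dep} by the nodal values of $v$.
The two sides then differ by $k_j\theta^{(j+1)(1-d/2)}(t_{j+1}-\kappa t_j)$.
Therefore
\begin{equation}\label{eq:rep}
 v=\sum_{j=0}^Nt_j\varphi_j+\sum_{j=0}^{N-1}s_j\psi_j,\qquad s_j=t_{j+1}-\kappa t_j,
\end{equation}
where $\psi_j$ is the hat function on $D_j$ with value $k_j\theta^{(j+1)(1-d/2)}/(1+k_j\rho w_0)$ at $z_j$.
Vector fields have the same representation with $t_j\in\R^d$.

Relative to the size of $D_j$, the point $z_j$ has distance of order $\varepsilon$ from the two facets not containing $x_{j+1}$, and of order one from the others.
By scaling, for $1\le q\le\infty$,
\begin{equation}\label{eq:norms}
 \|\nabla\varphi_j\|_{L^q}\asymp\Lambda^{j(1-2/q)},\qquad
 \|\nabla\psi_j\|_{L^q}\asymp\varepsilon^{1/q-1}\Lambda^{j(1-2/q)} .
\end{equation}
The constants do not depend on $j,N,\varepsilon$.
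Those for $\varphi_j$ with $j<N$ do not depend on $\xi$ either.

The function with $t_0=1$ and all $s_j=0$ is $\varphi=\sum_j\kappa^j\varphi_j\ge\varphi_0$.
By \eqref{eq:kappa} and \eqref{eq:norms},
\[
 \|\nabla\varphi\|_{L^q}\le CM_q,\qquad M_q=(\kappa\Lambda^{1-2/q})^N,\qquad q=3,4.
\]
On the cell $\Delta_N^d$, whose volume is $\xi|\Delta_N|$, the gradient of $\kappa^N\varphi_N$ is a constant vector of length comparable to $(\kappa\Lambda)^N/\xi$.
This part of $\nabla\varphi$ has $L^3$ norm comparable to $\xi^{-2/3}M_3$.
The rest has $L^3$ norm at most $CM_3$, uniformly in $\xi$.
By H\"older's inequality we can fix $\xi$ so small that
\begin{equation}\label{eq:cubic}
 \Bigl|\int|\nabla\varphi|^2\nabla\varphi\Bigr|\ge M_3^3
\end{equation}
for all $N$ and all small $\varepsilon$.
In the rest of this section, $c$ and $C$ may depend on $\rho$ and $\xi$, but not on $N$ or $\varepsilon$.

\subsection{Discrete Solutions}

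We prove (i), treating the scalar and the vector case together.
Let $Q$ stand for $a$ or $E_0$, write $Q(v)=Q(v,v)$, and call the load $b$.

The functions $\varphi_j$ are mutually orthogonal, as in Section~\ref{sec:sub}.
The supports of the $\psi_j$ have disjoint interiors, and $\varphi_i$ is affine on $D_j$ unless $i\in\{j,j+1\}$.
Thus $Q(v)=Q(t_N\varphi_N)+\sum_{j<N}q_j(t_j,s_j)$ with
\[
 q_j(t,s)=Q(t\varphi_j)+Q(s\psi_j)+2Q\bigl(s\psi_j,\ t\varphi_j+(\kappa t+s)\varphi_{j+1}\bigr).
\]
By \eqref{eq:norms} with $q=1$ and $q=\infty$, the last term is bounded by $C|s|(|t|+|s|)$.
So the mixed block of $q_j$ is bounded by $C$, and for small $\varepsilon$,
\begin{equation}\label{eq:q}
 q_j(t,s)\ge c|t|^2+c\,\varepsilon^{-1}|s|^2,\qquad q_j(t,0)\le C|t|^2 .
\end{equation}

We eliminate the unknowns from the inside out.
Put $H_N(t)=Q(t\varphi_N)$ and
\[
 H_j(t)=\min_s\bigl(q_j(t,s)+H_{j+1}(\kappa t+s)\bigr).
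\]
Choosing $s=0$ and using $\kappa<1$ shows $H_j(t)\le C|t|^2$ for all $j$.
Also $H_j(t)\ge c|t|^2$.
The minimized form has an $s$-block of size at least $c/\varepsilon$ and a mixed block of size at most $C$.
Completing the squares therefore yields symmetric matrices $X_j$ and matrices $P_j$ with
\[
 Q(v)=\sum_{j=0}^Ny_j\cdot X_jy_j,\qquad y_0=t_0,\quad y_{j+1}=t_{j+1}-P_jt_j,
\]
where
\[
 |P_j-\kappa I|\le C\varepsilon,\qquad cI\le X_0\le CI,\qquad X_j\ge c\,\varepsilon^{-1}I\quad(j\ge1).
\]
Let $\Pi_j=P_{j-1}\cdots P_0$ and $\Pi_0=I$.
Then $t_j=\Pi_j\sum_{i\le j}\Pi_i^{-1}y_i$.

By \eqref{eq:rep}, the load is $\int b\cdot v=\sum_jb_j\cdot t_j$ with $b_j=\int(\varphi_j+\psi_{j-1}-\kappa\psi_j)\,b$, where $\psi_{-1}=\psi_N=0$.
The weight in this integral is bounded by $C\theta^{j(1-d/2)}$ and supported in a set of volume $C\theta^{jd}$.
Hence
\[
 |b_j|\le C\chi^j\|b\|_{L^6},\qquad\chi=\theta^{1+d/3}<\Lambda^{-1}<\tfrac23<\kappa .
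\]
The Galerkin solution is given by $y_j=X_j^{-1}\sum_{i\ge j}(\Pi_i\Pi_j^{-1})^\top b_i$.
We may assume $|P_j|\le1$, so that $|\Pi_i-\kappa^iI|\le C\varepsilon i$.
Consequently,
\[
 |y_j|\le C\varepsilon\chi^j\|b\|_{L^6}\quad(j\ge1),\qquad
 y_0=X_0^{-1}\int\varphi\,b+O(\varepsilon\|b\|_{L^6}).
\]
Define $n(b)=\sum_{i=0}^N\Pi_i^{-1}y_i$.
Since $|P_j^{-1}|\le(\kappa-C\varepsilon)^{-1}$, summing geometric series gives
\begin{equation}\label{eq:n}
 n(b)=X_0^{-1}\int\varphi\,b+O(\varepsilon\|b\|_{L^6}),\qquad
 |t_j-\Pi_jn(b)|\le C\varepsilon\chi^j\|b\|_{L^6}.
\end{equation}
In particular $n$ is bounded.
As $\int\varphi\ge\int\varphi_0\ge c$, its restriction $n_0$ to constant loads has a bounded inverse for small $\varepsilon$.

In the vector case, set $\mm=n_0^{-1}n$ and let $\Psi e$ have the coefficients $\Pi_jn_0e$.
Its energy is $n_0e\cdot X_0n_0e\le C|e|^2$.
Define $m$ and $U$ in the same way in the scalar case, with $e=1$.
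By \eqref{eq:rep}, \eqref{eq:norms} and \eqref{eq:n}, the gradient of the remainder in (i) is bounded by $C\sum_j(\chi\Lambda)^j\|b\|_{L^6}\le C\|b\|_{L^6}$.
This proves (i).

\subsection{First and Second Derivatives}

Put $T=\kappa^{-N}\Pi_Nn_0$ in the vector case, and let $T_0>0$ be its scalar counterpart. Then
\begin{equation}\label{eq:T}
 T_0\ge c(1-C\varepsilon)^N,\qquad|Te|\ge c(1-C\varepsilon)^N|e| .
\end{equation}
Write $z=Te$.
The coefficients $t_j=\kappa^N\Pi_j\Pi_N^{-1}z$ of $\Psi e$ satisfy
\[
 |t_j-\kappa^jz|\le\kappa^j\bigl((1+C\varepsilon)^{N-j}-1\bigr)|z|,\qquad
 |s_j|\le C\varepsilon\kappa^j(1+C\varepsilon)^{N-j}|z| .
\]
We insert these bounds into \eqref{eq:rep} and use \eqref{eq:norms}.
Since $\kappa\Lambda^{1/3}>1$, we obtain for small $\varepsilon$ and $q=3,4$
\begin{equation}\label{eq:comp}
 \|D(\Psi e-\varphi z)\|_{L^q}\le C\varepsilon^{1/q}M_q|z|,\qquad
 \|\nabla(U/T_0-\varphi)\|_{L^q}\le C\varepsilon^{1/q}M_q .
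\end{equation}

\begin{proof}[Proof of (ii)]
We have $\tau_\Delta(\varphi,\varphi,\varphi z)=-z\cdot\int|\nabla\varphi|^2\nabla\varphi$.
Choose a unit vector $e$ such that $z=Te$ is parallel to this integral.
By \eqref{eq:cubic}, \eqref{eq:comp}, H\"older's inequality and \eqref{eq:T},
\[
 |G_N\cdot e|\ge(1-C\varepsilon^{1/3})\,T_0^2|z|M_3^3\ge c\bigl((1-C\varepsilon)^3\kappa^3\Lambda\bigr)^N .
\]
For small $\varepsilon$, the claim follows from \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $M=M_4$.
We begin with two estimates for $\varphi$:
\begin{align}
 \int|\nabla\varphi|^2(z\cdot\nabla\varphi)^2&\ge cM^4|z|^2&&(z\in\R^d),\label{eq:pos}\\
 \int|\nabla\varphi|^2|\nabla v|&\le C(\kappa^N+\sqrt\varepsilon)M^2\|\nabla v\|_{L^2}&&(v\in S_0(\GG_N)).\label{eq:stiff}
\end{align}
The $d+1$ values of $\nabla\varphi$ on $\Delta_N$ are the vertices of a simplex of width at least $c(\kappa\Lambda)^N$.
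So $|z\cdot\nabla\varphi|\ge c(\kappa\Lambda)^N|z|$ on a set of volume at least $c\Lambda^{-2N}$, which gives \eqref{eq:pos}.

If $\|\nabla v\|_{L^2}=1$, then \eqref{eq:q} gives $|t_0|\le C$ and $|s_j|\le C\sqrt\varepsilon$.
Hence $|t_j|\le C(\kappa^j+\sqrt\varepsilon)$.
By \eqref{eq:norms}, we have $\int_{\Delta_j}|\nabla\varphi|^2\le C\kappa^{2j}$, and $|\nabla\varphi|\le C(\kappa\Lambda)^j$ on $D_j$.
Therefore $\int|\nabla\varphi|^2(|\nabla\varphi_j|+|\nabla\psi_j|)\le C(\kappa^2\Lambda)^j$.
Summing over $j$ and using $\kappa^3\Lambda>1$ gives \eqref{eq:stiff}.

Now let $V=\Psi e+W$ and $z=Te$.
By homogeneity assume $|e|+\|W\|_{W^{1,\infty}}=1$, so that $\|V\|_{H^1}\le C$.
With $\Phi=I+\alpha DV$, the Lagrangian pulled back to $\Delta$ is
\[
 \mathcal L(\alpha,u,p)=\int\Bigl(\Phi^{-\top}\nabla u\cdot\Phi^{-\top}\nabla p+u-p\,f\circ(\id+\alpha V)\Bigr)\det\Phi .
\]
Differentiating the state and adjoint equations at $\alpha=0$ gives
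\begin{equation}\label{eq:second}
 J''(\GG_N;V)=\mathcal L_{\alpha\alpha}-2a(\dot u,\dot p),
\end{equation}
where $\dot u,\dot p\in S_0(\GG_N)$ satisfy, for all $v\in S_0(\GG_N)$,
\[
 a(\dot u,v)=-\tau_\Delta(u,v,V)+\int v\dv(fV),\qquad
 a(v,\dot p)=-\tau_\Delta(v,p,V)-\int v\dv V .
\]

For small $\varepsilon$ we have $(1-C\varepsilon)^NM\to\infty$, and so $T_0M\to\infty$.
By (i) and \eqref{eq:comp}, the gradients of $u/(m(f)T_0)$ and $-p/T_0$ are within $C\varepsilon^{1/4}M$ of $\nabla\varphi$ in $L^4$ once $N$ is large.
Here and below only the lower bound on $N$ depends on $\|f\|_{C^2}$.
Moreover $\|D(V-\varphi z)\|_{L^4}\le C\varepsilon^{1/4}M|z|+C$.

The contribution of the gradient term to $\mathcal L_{\alpha\alpha}$ is a quadrilinear form in $(\nabla u,\nabla p,DV,DV)$, bounded on $L^4$.
For $u=p=\varphi$ and $V=\varphi z$, the gradient term of $\mathcal L$ equals $\int|\nabla\varphi|^2/(1+\alpha z\cdot\nabla\varphi)$.
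Its second derivative is twice the integral in \eqref{eq:pos}.
The other terms of $\mathcal L_{\alpha\alpha}$ are bounded by a constant depending on $f$ times $(\|u\|_{L^\infty}+\|p\|_{L^\infty})\|V\|_{H^1}^2$.
As $W^{1,4}\subset L^\infty$, they are at most $T_0^2M^2$ for large $N$.
Since $m(f)<0$, we get
\[
 \mathcal L_{\alpha\alpha}\ge|m(f)|T_0^2\bigl((c-C\varepsilon^{1/4})M^4|z|^2-CM^3|z|-CM^2\bigr).
\]
In the same way, \eqref{eq:stiff} gives
\[
 \|\nabla\dot u\|_{L^2}/|m(f)|+\|\nabla\dot p\|_{L^2}\le CT_0\bigl((\varepsilon^{1/4}+\kappa^N)M^2|z|+M\bigr).
\]
For small $\varepsilon$ and large $N$, \eqref{eq:second} and Young's inequality yield
\[
 J''(\GG_N;V)\ge|m(f)|\,T_0^2M^2\bigl(cM^2|Te|^2-C(|e|^2+\|W\|_{W^{1,\infty}}^2)\bigr).
\]
By \eqref{eq:T}, both $T_0M$ and $M\min_{|e|=1}|Te|$ tend to infinity.
This proves (iii).
\end{proof}

We finally fix $\varepsilon>0$ so small that the finitely many conditions above hold.
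This completes the proof of Proposition~\ref{prop:spiral}.

\section{Spurious Restricted Stationary Meshes}\label{sec:spurious}

By placing several spirals in a cell we can prescribe the functional \eqref{eq:FK}.

\begin{proposition}\label{prop:cell}
For $\gamma>0$ and $\eta\in(0,1)$ there are $h_0\in(0,1]$ and $\gamma'>0$ with the following property.
Let $K$ be a $\gamma$-regular simplex of diameter $h\le h_0$, and let $f\in C^2(\R^d)$ vanish on no open subset of $K$.
Let $u,p,Z$ be affine, and let $\ell$ be a linear functional on affine vector fields.
Then $K$ has a $\gamma'$-regular interior subdivision with $F_K=\ell$.
In addition, either one of the following can be arranged.
\begin{enumerate}
\item[(a)] If $f<0$ on $K$ and $\Theta>0$ is given, then for every affine $A$, the second derivative of $\int_Ku_K$ under the node motion $\id+\alpha(A+V_K)$ is at least $\Theta\|A\|^2$.
\item[(b)] If $|f|\ge f_0>0$ on $K$ and $|\ell(A)|\le Lh^d\|A\|$ with $L\ge1$, then all cell volumes are at least $c\,h^d(h^3/L)^{2/\eta}$, and there are at most $C\log(2L/h)$ new nodes.
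Here $c,C$ depend on $\gamma,\eta,f_0$ and the bounds in Lemma~\ref{lem:rem}.
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--4, constants $c,C$ depend only on $\gamma$ and $\eta$, while $C_1$ may also depend on the bounds in Lemma~\ref{lem:rem}.

\emph{Step 1: positions.}
Fix an interior subdivision of a reference simplex with at least $d(d+2)$ cells.
Fix $d(d+2)$ points in general position in the interiors of distinct cells.
Map this configuration affinely to $K$, and perturb the points slightly to obtain points $q_i$ with $f(q_i)\ne0$.

Divide the points into $d$ groups of $d+2$, one for each coordinate, and let $e_i$ be the coordinate vector of the group of $q_i$.
Each group has an affine dependence without zero coefficients.
So there are numbers $\omega_i$ with $2\le|\omega_i|\le C$ and
\begin{equation}\label{eq:omega}
 \sum_i\omega_i\,e_i\cdot A(q_i)=0\qquad\text{for all affine }A .
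\end{equation}
We consider parameters $y=(y_i)$ with $y_i=0$ for the last point of each group.
The map $Y$ which sends $y$ to the functional $A\mapsto\sum_iy_i\,e_i\cdot A(q_i)$ is an isomorphism onto the dual of the affine vector fields, and $\|Y^{-1}\|\le C$.
From now on $|y|_\infty\le1$.

\emph{Step 2: the subdivision.}
Let $\sigma>0$ be small and $N$ large.
Choose orthogonal matrices $R_i$ and radii $r_i=r_i(y)$ such that
\begin{equation}\label{eq:choice}
 R_iG_N=\operatorname{sign}\bigl(\omega_if(q_i)\bigr)|G_N|\,e_i,\qquad
 \delta\,|f(q_i)|\,r_i^{d+3}=\sigma\,|\omega_i+y_i| .
\end{equation}
For a small constant $c$, the simplex $Q_{i,0}=q_i+chR_i\Delta$ lies well inside the cell containing $q_i$.
That cell has an interior subdivision with $Q_{i,0}$ as one of its cells.
Indeed, lift the vertices of $Q_{i,0}$ to generic heights near $0$ and those of the cell to generic heights near $1$, and project the lower convex hull; see \cite{DRS}.
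Such a subdivision stays valid under small changes of the vertices.
By compactness, it can be chosen with a regularity constant independent of $K$, $q_i$ and $R_i$.

As $y$ varies, $r_i$ changes by a factor less than $2$.
For small $\sigma$ we can therefore halve $Q_{i,0}$ about $q_i$ a number of times independent of $y$, so that
\[
 Q_i=q_i+r_iR_i\Delta
\]
is between $1/8$ and $1/2$ times the last copy.
Each shell between consecutive simplices of this chain consists of truncated pyramids.
We split them by the usual staircase triangulation of a prism, which is valid for every ratio.
Call the resulting mesh $\KK$.

Finally, we subdivide each $Q_i$ by a copy of $\GG_N$.
The result is $\gamma'$-regular, with $\gamma'$ independent of $f,\sigma,N,y$.
For fixed $\sigma$ and $N$ its connectivity is fixed, and $F_K$ depends continuously on $y$.

\emph{Step 3: the functional.}
As in Section~\ref{sec:sub}, $B_K$ is the orthogonal sum of $S_0(\KK)$ and the spaces belonging to the spirals.
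In turn, $S_0(\KK)$ is the orthogonal sum of one space for the mesh containing the $Q_{i,0}$ as cells and one space for each shell.
Each of the latter spaces lives on a simplex of some diameter $r$, with cells of volume at least $cr^d$.
The component $v$ of a Galerkin solution with load $b$ in such a space satisfies
\[
 \|\nabla v\|_{L^\infty}\le Cr^{-d/2}\|\nabla v\|_{L^2}\le Cr^{1-d/6}\|b\|_{L^6(K)} .
\]
The diameters decrease geometrically.
Using \eqref{eq:VK} and \eqref{eq:L6}, we find that the components of $u_K,p_K,V_K$ in $S_0(\KK)$ have gradients bounded by $Ch\|f\|_{L^\infty(K)}$, $Ch$ and $Ch\|A\|$, respectively.
In particular, the component of $V_K$ is bounded by $Ch^2\|A\|$.

The component of $V_K$ in the $i$-th spiral solves \eqref{eq:VK} on $Q_i$, with an affine field of size at most $C\|A\|$.
So \eqref{eq:L6} applies to it on $Q_i$.
Hence the rescaled loads on $\Delta$,
\[
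 f_i(x)=f(q_i+r_iR_ix),\qquad b_i(x)=-\delta R_i^\top(A+V_K)(q_i+r_iR_ix),
\]
satisfy
\begin{equation}\label{eq:loads}
 |m(f_i)-f(q_i)|\le C\varrho\,|f(q_i)|,\qquad
 |\mm(b_i)+\delta R_i^\top A(q_i)|\le C(\varrho+h^2)\|A\| .
\end{equation}
Here $\varrho=\max_i\bigl(r_i/h+\sup_{Q_i}|f/f(q_i)-1|\bigr)$.
It tends to zero with $\sigma$, uniformly in $N$ and $y$, and we assume $\varrho\le1$.

By Proposition~\ref{prop:spiral}(i), each of $u_K,p_K,V_K$ is a sum of rescaled copies of $U$ or $\Psi\mm(b_i)$ and a remainder.
The remainder obeys the gradient bound stated above.
Terms of $\tau_K(u_K,p_K,V_K)$ containing a remainder are at most $C_1h^{d+3}\|A\|$, by the energy bounds for the other two factors.
With Lemma~\ref{lem:rem} we obtain
\[
 \Bigl|F_K(A)+\sum_ir_i^{d+3}\,m(f_i)\,G_N\cdot\mm(b_i)\Bigr|\le C_1h^{d+1}\|A\| .
\]
By \eqref{eq:omega}, \eqref{eq:choice} and \eqref{eq:loads}, this means
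\[
 F_K=\sigma|G_N|\,\bigl(Yy+\mathcal E(y)\bigr),\qquad
 \|\mathcal E(y)\|\le C(\varrho+h^2)+\frac{C_1h^{d+1}}{\sigma|G_N|},
\]
where $\mathcal E$ is continuous.

\emph{Step 4: solution.}
The equation $F_K=\ell$ reads
\[
 y=Y^{-1}\bigl(\ell/(\sigma|G_N|)-\mathcal E(y)\bigr).
\]
Choose $h_0$ small in terms of $\gamma$ and $\eta$, then $\sigma$ small, and then $N$ so large that
\begin{equation}\label{eq:N}
 \sigma|G_N|\ge C(\|\ell\|+C_1h^{d+1}).
\end{equation}
The right hand side of the equation then maps the cube $|y|_\infty\le1$ into itself.
Brouwer's theorem gives a solution.
By Proposition~\ref{prop:spiral}(ii), this works for all sufficiently large $N$.

\emph{Step 5: proof of (a).}
Keep $\sigma$ fixed.
Constants may now depend on $K,f,\sigma$, but not on $N$ or $y$.
By \eqref{eq:split}, $\int_Ku_K$ is the sum of $J(\KK)$ and the objectives of the spirals.
The cells of $\KK$ are bounded below in size and regularity, and its nodes move with speed at most $C\|A\|$.
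So $J(\KK)$ contributes at least $-C\|A\|^2$ to the second derivative.

After rescaling, the $i$-th spiral contributes
\[
 r_i^{d+2}|f(q_i)|\;J''\bigl(\GG_N;\ r_i\Psi\mm(b_i)+W_i\bigr),
\]
with load $f_i/|f(q_i)|$ and $\|W_i\|_{W^{1,\infty}}\le C\|A\|$.
If $h_0$ and $\sigma$ were chosen small enough, \eqref{eq:loads} gives $m(f_i/|f(q_i)|)\le-\frac12$ and $\sum_i|\mm(b_i)|^2\ge c\|A\|^2$.
By Proposition~\ref{prop:spiral}(iii), the total is at least $\bigl(\vartheta_N(c\vartheta_N'-C)-C\bigr)\|A\|^2$.
This exceeds $\Theta\|A\|^2$ for large $N$.

\emph{Step 6: proof of (b).}
Here we may take $\sigma=ch^{d+3}$.
Then $r_i\asymp h$, and the number of shells is bounded.
Condition \eqref{eq:N} holds once $\Lambda^{\eta N}\ge CLh^{-3}$.
For the smallest such $N$, the cell volumes are at least $ch^d\Lambda^{-2N}\ge ch^d(h^3/L)^{2/\eta}$, and $N\le C\log(2L/h)$.
\end{proof}

\begin{theorem}\label{thm:main}
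For every $\gamma>0$ there are $h_0,\gamma'>0$, depending only on $\gamma,d,\mu,\lambda,\delta$, such that the following holds.
Let $f\in C^2(\R^d)$ vanish on no open set, and let $\TT$ be any $\gamma$-regular mesh with cell diameters at most $h_0$.
Then $\TT$ has a $\gamma'$-regular interior subdivision $\TT'$ with these properties.
\begin{enumerate}
\item[(a)] $J'(\TT';V)=0$ for all $V\in\HH(\TT')$. In particular, $\TT'$ solves \eqref{eq:stat}.
\item[(b)] The energy errors of the state and the adjoint state on $\TT'$ are at most those on $\TT$.
\item[(c)] If $f<0$ on $\overline{\Omega_\TT}$, then $V=0$ is a strict local minimizer of $V\mapsto J((\id+V)\TT')$ on $\HH(\TT')$, and hence on $\RR(\TT')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u,p$ belong to $\TT$.
Apply Proposition~\ref{prop:cell} to each cell with $\eta=\frac12$, $Z=0$ and $\ell=-j_K(u,p,\cdot)$.
For $V\in\HH(\TT')$ with interpolant $V_0\in S(\TT)^d$, Section~\ref{sec:sub} gives
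\[
 J'(\TT';V)=\sum_K\bigl(j_K(u,p,V_0)+F_K(V_0|_K)\bigr)=0 .
\]
Part (b) follows from $S_0(\TT)\subset S_0(\TT')$.

For (c), choose $\Theta$ such that $J''(\TT;V_0)+\Theta\sum_K\|V_0|_K\|^2>0$ for all $V_0\ne0$, and use Proposition~\ref{prop:cell}(a).
Identity \eqref{eq:split} persists under small node motions, and $V\in\HH(\TT')$ is determined by $V_0$.
Hence $J''(\TT';V)>0$ for all $V\in\HH(\TT')\setminus\{0\}$.
\end{proof}

\begin{example}
The planar experiments of \cite{EHLW} use $f(x,y)=2.5\,(x+0.4-y^2)^2+x^2+y^2-1$, and the spatial one adds $z^2$.
For these data, every Lipschitz polygon or polyhedron carries a uniformly shape-regular sequence of solutions of \eqref{eq:stat} with mesh size tending to zero.
Started on such a mesh, both algorithms of \cite{EHLW} stop at once in exact arithmetic, whatever the tolerance.
Part (c) applies to all polytopes with closure in $\{f<0\}$, although by the maximum principle enlarging them within this set lowers the continuous objective.
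\end{example}

\section{The Critical Grading}\label{sec:sharp}

Let $\Omega$ be bounded and convex with $C^\infty$ boundary, and let $f\in C^\infty(\R^d)$.
Denote the exact state and adjoint state by $\bar u$ and $\bar p$.
The continuous shape derivative is $\int_{\partial\Omega}g\,V\cdot\nu$ with $g=-\partial_\nu\bar u\,\partial_\nu\bar p$, see \cite[Corollary~3.2]{EHLW}.

Let $\TT_h$ be a shape-regular, quasi-uniform family of meshes of width $h\to0$.
We assume that they triangulate convex polytopes $\Omega_h\subset\Omega$, that all boundary nodes lie on $\partial\Omega$, and that the two boundaries have Hausdorff distance $O(h^2)$.
Let $\nu_h$ be the normal of $\partial\Omega_h$ and $g_h$ the nodal interpolant of $g$ on $\partial\Omega_h$.

\begin{theorem}\label{thm:sharp}
In this setting the following holds for small $h$.
\begin{enumerate}
\item[(a)] Let $\TT_h'$ be any interior subdivision of $\TT_h$, with smallest cell volume $v_h$.
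Let $V_h^*\in\RR(\TT_h')$ be generated by the normal force $-g_h$. Then
\[
 \|\Vp(\TT_h')-V_h^*\|_E\le C\Bigl(h|\log h|+\sqrt{h^{d+6}/v_h}\Bigr).
\]
In particular, if $h^{d+6}/v_h\to0$ and $\|\Vp(\TT_h')\|_E\to0$, then $g=0$.
\item[(b)] Suppose that $f$ has no zero in $\overline\Omega$, so that $g$ has no zero by Hopf's lemma.
For every $\beta>6$ there is a uniformly shape-regular family of interior subdivisions $\TT_h'$ with
\[
 v_h\ge h^{d+\beta}\qquad\text{and}\qquad\Vp(\TT_h')=0 .
\]
It has $O(|\log h|)$ new nodes per cell. Its regularity constant depends on $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two known facts.
First, the constants in the trace inequalities and in Korn's inequality on $\Omega_h$ are uniform, because these domains are convex, uniformly bounded and contain a common ball; see \cite{KO} for Korn's inequality.
Second, the discrete state $u_h$ on $\TT_h$ satisfies
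\[
 \|\bar u-u_h\|_{L^\infty(\Omega_h)}\le C|\log h|\inf_{v\in S_0(\TT_h)}\|\bar u-v\|_{L^\infty(\Omega_h)},
\]
see \cite{SW}.
With interpolation and an inverse estimate, this gives $\|\bar u-u_h\|_{W^{1,\infty}(\Omega_h)}\le Ch|\log h|$.
The same holds for the adjoint state $p_h$.

The integrand of $j_K(\bar u,\bar p,W)$ is $\mathbf S:DW-\bar p\,\nabla f\cdot W$, where
\[
 \mathbf S=(\bar u+\nabla\bar u\cdot\nabla\bar p-f\bar p)I-\nabla\bar u\otimes\nabla\bar p-\nabla\bar p\otimes\nabla\bar u .
\]
The equations for $\bar u$ and $\bar p$ give $\dv\mathbf S=-\bar p\,\nabla f$ in $\Omega$ and $\mathbf S\nu=g\nu$ on $\partial\Omega$.
Thus $\mathbf S\nu_h=g_h\nu_h+O(h)$ on $\partial\Omega_h$.
Integration by parts yields, for $W\in S(\TT_h)^d$,
\begin{equation}\label{eq:had}
 \Bigl|J'(\TT_h;W)-\int_{\partial\Omega_h}g_h\,W\cdot\nu_h\Bigr|\le Ch|\log h|\,\|W\|_{W^{1,1}(\Omega_h)} .
\end{equation}

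(a) Let $V\in\RR(\TT_h')$ have the interpolant $V_0\in S(\TT_h)^d$.
By orthogonality and Poincar\'e's inequality on the cells, $\|V_0\|_{H^1}\le C\|V\|_{H^1}\le C\|V\|_E$.
Since $DV_K$ is piecewise constant, $\|DV_K\|_{L^\infty}\le v_h^{-1/2}\|DV_K\|_{L^2}$.
Lemma~\ref{lem:rem} and \eqref{eq:energy} give
\begin{align*}
 |J'(\TT_h';V)-J'(\TT_h;V_0)|
 &\le C\sum_K\bigl(h^{d+1}+h^{3+3d/2}v_h^{-1/2}\bigr)\|V_0\|_{L^\infty(K)}\\
 &\le C\Bigl(h+\sqrt{h^{d+6}/v_h}\Bigr)\|V_0\|_{L^1}.
\end{align*}
Moreover $V=V_0$ on $\partial\Omega_h$, and
\[
 E\bigl(\Vp(\TT_h')-V_h^*,V\bigr)=\int_{\partial\Omega_h}g_h\,V\cdot\nu_h-J'(\TT_h';V).
\]
The estimate follows from \eqref{eq:had} with $V=\Vp(\TT_h')-V_h^*$.
If $\|V_h^*\|_E\to0$, test the equation of $V_h^*$ with the interpolant on $\TT_h$ of a smooth extension of $g\nu$.
In the limit this gives $\int_{\partial\Omega}g^2=0$.

(b) Choose a smooth vector field $Z$ with $Z=0$ and $\partial_\nu Z=g\nu/(\lambda+2\mu)$ on $\partial\Omega$.
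Its traction $(2\mu D^sZ+\lambda\dv Z\,I)\nu$ equals $g\nu$.
Its interpolant $Z_h$ lies in $S_0(\TT_h)^d$, and integration by parts gives
\[
 \Bigl|E(Z_h,W)-\int_{\partial\Omega_h}g_h\,W\cdot\nu_h\Bigr|\le Ch\|W\|_{W^{1,1}}+C\|W\|_{L^1}.
\]
Together with \eqref{eq:had}, this shows that $\ell=E(Z_h,\cdot)-J'(\TT_h;\cdot)$ is $O(h^d|\log h|)$ on every nodal basis function of $S(\TT_h)^d$.
Assigning each node to one adjacent cell, we write
\[
 \ell(W)=\sum_K\ell_K(W|_K),\qquad|\ell_K(A)|\le C|\log h|\,h^d\|A\| .
\]
Choose $\eta\in(6/\beta,1)$.
Apply Proposition~\ref{prop:cell}(b) on each cell to $u_h,p_h,Z_h$ and $\ell_K$.
The constants are uniform in $h$, so $v_h\ge ch^d(h^3/|\log h|)^{2/\eta}\ge h^{d+\beta}$ for small $h$.
For $V\in\HH(\TT_h')$, definition \eqref{eq:FK} gives
\[
 J'(\TT_h';V)=J'(\TT_h;V_0)+\ell(V_0)+\delta\sum_K\int_KZ_h\cdot V_K=E(Z_h,V).
\]
This is zero because $Z_h\in S_0(\TT_h')^d$.
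\end{proof}

\begin{remark}
The solutions in (b) are created by the restriction.
For a globally affine field $A$, the proof of Lemma~\ref{lem:rem} with $V_K$ replaced by zero gives $J'(\TT_h';A)=J'(\TT_h;A)+O(h)$.
For a dilation about an interior point, this has the nonzero limit $\int_{\partial\Omega}g\,A\cdot\nu$.
The unrestricted gradient therefore stays away from zero on these meshes.
\end{remark}

\section{Conclusions}\label{sec:concl}

For the model problem, restricted stationarity does not imply approximate optimality of the shape, even on fine and uniformly shape-regular meshes with an accurate state.
A convergence theorem covering all solutions of \eqref{eq:stat} needs a further hypothesis, such as a bound on the grading.
Among interior subdivisions of quasi-uniform meshes of smooth convex domains, the exponent $d+6$ in such a bound is optimal.

Three limitations remain.
The constant $\gamma'$ is small and we have not optimized it, so our examples do not exclude positive results under a strong angle condition.
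We have not determined the critical exponent for general graded meshes.
Finally, our results concern the solutions of \eqref{eq:stat}; they do not assert that the algorithms of \cite{EHLW} reach a spurious solution from a quasi-uniform initial mesh.

\end{document}
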